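\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Rademacher Random Embeddings: Real Moments and Sharp Bounds at a Given Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Rademacher Embeddings: Real Moments and Sharp Bounds}
\institute{}
\maketitle

\begin{abstract}
Skorski and Temperoni proved that the integer moments of the distortion of a
Rademacher random projection are Schur-concave in the squared input, and hence
largest for flat inputs. This paper strengthens their theorem in three ways.

First, absolute moments are Schur-concave for every real order $p\ge 7/2$, while
this fails at $p=3$ in every embedding dimension. Second, integer moments expand
with non-negative coefficients in elementary symmetric polynomials. Third, for
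integer moments and real $p\ge7$, we find the best and the worst input at any
given variance of the distortion, and show that the flat input still dominates
after its distortion is scaled down to that variance. As a corollary, we
determine the worst-case failure probability at a given variance within a factor
of $11.4$, in every embedding dimension $m\ge2$.

The main tool is a notion of skewness that is preserved when coordinates are
added to a quadratic Rademacher chaos.
\end{abstract}

\section{Introduction}

\subsection{Background and Related Work}

Johnson and Lindenstrauss~\cite{JL} showed that a random linear map into few
dimensions nearly preserves the length of any fixed vector.
Achlioptas~\cite{Ach} showed that one may use the $m\times n$ matrix
\begin{equation}\label{eq:Phi}
\Phi_{k,i}=r_{k,i}/\sqrt m,\qquad r_{k,i}\ \text{independent uniform signs}.
\end{equation}
Its error on an input $x\neq0$ is the \emph{distortion}
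$E(x)=\|\Phi x\|^2/\|x\|^2-1$.

Skorski and Temperoni~\cite[Theorem 1]{ST} proved that $\E E(x)^q$ is
Schur-concave in $(x_i^2)$ for $q=2,3,\dots$. Consequently, if $x$ has $K$
non-zero entries, then
\begin{equation}\label{eq:ST}
\E E(x)^q\le\E E_*^q,\qquad E_*=\frac1m\sum_{k=1}^m(Z_k^2-1),
\end{equation}
where the $Z_k$ are independent standardized $\mathsf{Binom}(K,\frac12)$
variables. The proof expands the $q$-th power, so $q$ must be an integer.
Moreover, \eqref{eq:ST} sees only the support of $x$. A coordinate vector
perturbed by tiny noise has almost no distortion, yet it gets the same bound as
the flat vector.

More is known about the linear sum $S=\sum_i x_ir_i$. Extending work of
Efron~\cite{Efr}, Eaton~\cite{Eat} and Komorowski~\cite{Kom} obtained the
Schur-concavity of $\E g(S)$ for even $g$ with convex $g''$, including $|s|^p$
for $p\ge3$. Pinelis~\cite{Pin94} used this class to prove an inequality that
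bounds the upper tail of $E(x)$ by $2e^3/9$ times a chi-square tail. For even
$g$ with convex $g^{(4)}$, Bara\'nski, Murawski, Nayar and
Oleszkiewicz~\cite{BMNO} found the extremizers of $\E g(S)$ at fixed $\|x\|$ and
$\|x\|_4$. Gao and Qian~\cite{GQ} derived the dimension-free envelope, and proved
that flat vectors maximize $\|S\|_p/\|S\|_4$ for $p\ge5$.

These results do not cover the absolute moments of the distortion, even for
$m=1$. The relevant function is $g(s)=|s^2-1|^p$, and for every $p>2$ both
$g^{(4)}$ and $g^{(6)}$ take negative values in $(-1,1)$. We therefore study the
following question.
\begin{center}
\fbox{\parbox{0.88\textwidth}{Which inputs are extremal for the real moments of
the distortion, and how large can those moments be once the variance is known?}}
\end{center}

\subsection{Our Contribution}

\begin{description}
\item[(a)] \textbf{Real moments.} Schur-concavity holds for all $p\ge7/2$. This
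exponent is optimal in the underlying theorem on chaoses with added noise.
\item[(b)] \textbf{Elementary positivity.} Integer moments are monotone in an
order that compares strictly more pairs of inputs than majorization does.
\item[(c)] \textbf{Optimal two-sided bounds at a given variance.} They imply
\eqref{eq:ST} with $E_*$ shrunk by the best possible factor.
\item[(d)] \textbf{Bounds for both tails,} which match the worst case at a given
variance up to an absolute constant factor.
\end{description}

\subsection{Organization}

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:res} states the results
and compares them with \eqref{eq:ST}. Section~\ref{sec:con} lists what remains
open, and Appendix~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:pre}

We write $\|x\|$ for the euclidean norm, $\|x\|_0$ for the number of non-zero
entries, and $e_k$ for the $k$-th \emph{elementary symmetric polynomial}. The
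\emph{chaos} of $x$ is
\[
Y_x=\Big(\sum_i x_ir_i\Big)^2-\|x\|^2=\sum_{i\ne j}x_ix_jr_ir_j .
\]
Its law does not depend on the signs of the $x_i$, so we take $x_i\ge0$. For a
unit vector, $E(x)$ is the average of $m$ independent copies of $Y_x$, and
$\Var E(x)=2(1-\kappa)/m$ with $\kappa=\sum_i x_i^4$.

A symmetric function is \emph{Schur-concave} if it does not decrease when two
arguments move towards each other with their sum fixed.

Let $\Psi$ be the cone of odd $C^1$ functions whose derivative is non-negative
and convex. A bounded random variable $B$ is \emph{right-skewed} if
$\E\psi(B)\ge0$ for all $\psi\in\Psi$. This compares $-B$ with $B$ in a variant
of the $3$-convex order~\cite{DLS}. Bounded symmetric variables are
right-skewed, and the property is preserved by mixtures.

A function is \emph{good} if it is non-negative or lies in $\Psi$. Let
$\mathcal F_k$ consist of all $f\in C^{2k}(\mathbb R)$ for which
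$f^{(k)},\dots,f^{(2k)}$ are good. It contains $y^q$ for all integers $q\ge0$
and $|y|^p$ for all real $p\ge2k+1$. It is closed under positive dilations and
under convolution with smooth, even, compactly supported densities.

Let $\xi_0$ be a uniform sign. For $j\ge1$, let $\xi_j$ have density proportional
to $(1-s^2)^{j-1}$ on $[-1,1]$. These variables are independent of everything
else.

We use the \emph{Hermite--Genocchi formula}~\cite{dB} for divided differences,
\begin{equation}\label{eq:HG}
[y_0,\dots,y_k]g=\frac1{k!}\,\E g^{(k)}\Big(\sum_i\omega_iy_i\Big),
\qquad\omega\text{ uniform on the simplex},
\end{equation}
and the \emph{two-point inequality}~\cite{Bon},
\begin{equation}\label{eq:Bon}
\E|y+h\xi_0|^{1+\alpha}\ge(y^2+\alpha h^2)^{(1+\alpha)/2},\qquad0\le\alpha\le1.
\end{equation}

\section{Results}\label{sec:res}

\subsection{Main Result}

Let $x$ be a unit vector with $\kappa=\sum_ix_i^4<1$, and let $K\ge\|x\|_0$ be an
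integer. Define $E_*$ by \eqref{eq:ST}, and define $x^+$ and $x^-$ by their
squared entries:
\begin{align*}
x^+&:\ \Big(s,\underbrace{\tfrac{1-s}{K-1},\dots,\tfrac{1-s}{K-1}}_{K-1}\Big),
&&s=\frac{1+\sqrt{(K-1)(K\kappa-1)}}K,\\
x^-&:\ \big(\underbrace{t,\dots,t}_{\ell},\,1-\ell t\big),
&&\ell=\lfloor1/t\rfloor,\quad \ell t^2+(1-\ell t)^2=\kappa .
\end{align*}
The last equation determines $t\in(0,1]$, because its left side is continuous and
strictly increasing in $t$. The distortions of $x^-$, $x$ and $x^+$ have equal
variances.

\begin{theorem}[Moments of the Distortion]\label{thm:main}
For every $m\ge1$ the following hold.
\begin{description}
\item[(a)] For every real $p\ge7/2$, the moment $\E|E(x)|^p$ is Schur-concave in
$(x_i^2)$. In particular $\E|E(x)|^p\le\E|E_*|^p$. Schur-concavity fails at $p=3$
when $n$ is large enough.
\item[(b)] For every integer $q\ge2$ and unit $x$, the moment $\E E(x)^q$ is a
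polynomial with non-negative coefficients in the quantities
$e_k(x_1^2,\dots,x_n^2)$.
\item[(c)] Let $f(y)=y^p$ with an integer $p\ge2$, or $f(y)=|y|^p$ with a real
$p\ge7$. Then
\begin{equation}\label{eq:main}
\E f(E(x^-))\le\E f(E(x))\le\E f(E(x^+))\le\theta^{p/2}\,\E f(E_*),
\end{equation}
where $\theta=(1-\kappa)/(1-1/K)\le1$.
\end{description}
\end{theorem}

The first two bounds in \eqref{eq:main} are attained for every $K$ and $\kappa$.
At $p=2$ all three are equalities, so $\theta$ cannot be reduced for any input.
We have $\theta<1$ unless $x$ is flat with $K$ non-zero entries.

By (b), all integer moments are monotone in the vector $(e_k)_k$. Each $e_k$ is
Schur-concave, so this contains the Schur-concavity proved in~\cite{ST}. It also
orders the squared inputs $(\frac12,\frac12,0)$ and $(\frac23,\frac16,\frac16)$,
which majorization does not.

\begin{corollary}[Dimension-Free Bounds]\label{cor:tail}
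For even integers $p\ge2$ and real $p\ge7$,
\[
\|E(x)\|_p\le\frac{\|\chi_m^2-m\|_p}{\sqrt{2m}}\,\|E(x)\|_2,
\]
and the constant is optimal. Next, for $0<\kappa<1$ and independent standard
normal variables $N_k$, put
\[
E_\kappa=\frac1m\sum_{k=1}^m\Big(\kappa^{1/4}+\sqrt{1-\sqrt\kappa}\,N_k\Big)^2-1 .
\]
For all $m\ge2$ and $\epsilon>0$,
\[
\Prob[E_\kappa\ge\epsilon]\le\sup_x\Prob[|E(x)|\ge\epsilon]
\le11.4\,\Prob[E_\kappa\ge\epsilon],
\]
where $x$ ranges over unit vectors of any dimension with $\sum_ix_i^4=\kappa$.
\end{corollary}

The vectors $x^\pm$ are those that are extremal for linear sums in~\cite{BMNO},
and the shifted Gaussian appears in~\cite{GQ}. The step from truncated moments to
tails is due to Pinelis~\cite{Pin94,Pin98}. Those works together would give the
bound on the upper tail. The lower tail needs Corollary~\ref{cor:skew} below.

To prove (a) and (c), we change one row of $\Phi$ at a time and regard the other
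rows as noise. Within the row we move two or three coordinates. The derivative
along such a move is an expectation whose integrand has no fixed sign, and
skewness shows that it is non-negative. Part (b) comes from a matrix model of the
chaos.

\subsection{Techniques: Propagating Skewness}

The first lemma allows us to add symmetric noise, and to reweight, provided that
both the amplitude and the weight increase with the variables.

\begin{lemma}\label{lem:skew}
Let $B,R,\xi$ be independent and bounded, with $B,R$ right-skewed and $\xi$
symmetric. Let $w,h\ge0$ be bounded and non-decreasing in each argument on the
range of $(B,R)$. Then
\[
\E\big[w(B,R)\,\psi(B+R+h(B,R)\xi)\big]\ge0\qquad\text{for all }\psi\in\Psi .
\]
In particular $B+R$ is right-skewed.
\end{lemma}

As a first application, contraction is controlled by expansion for every input.

\begin{corollary}\label{cor:skew}
The variables $Y_x$ and $E(x)$ are right-skewed. Hence
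$\E(-E(x)-t)_+^p\le\E(E(x)-t)_+^p$ for all $t\in\mathbb R$ and $p\ge2$.
\end{corollary}
\begin{proof}
Appending a coordinate $a$ to $x$ turns $Y_x$, in law, into
$Y_x+2a\sqrt{\|x\|^2+Y_x}\,\xi_0$. Lemma~\ref{lem:skew} and induction handle
$Y_x$, and then the sum over rows. For the last claim take
$\psi(y)=(y-t)_+^p-(-y-t)_+^p$. \qed
\end{proof}

The second lemma isolates a set $I$ of coordinates. Let $W$ be bounded and
independent of the signs. Put
\[
N=\|x\|^2,\qquad c=\sum_{i\in I}x_i^2,\qquad T=\sum_{i\notin I}x_ir_i,
\qquad R=T^2-\E T^2,
\]
and for $b\ge-c$ define
\[
X_j(b)=b+R+2|T|\sqrt{c+b}\;\xi_j,\qquad G_f(b)=\E f(X_0(b)+W).
\]
Since $T$ is symmetric,
\begin{equation}\label{eq:block}
G_f(s^2-c)=\E f\big((s+T)^2-N+W\big),\qquad\E f(Y_x+W)=\E G_f(Y_{x_I}).
\end{equation}

\begin{lemma}\label{lem:block}
\textup{(i)} If $f\in C^{2l}$, then $G_f\in C^l[-c,\infty)$ and
\[
G_f^{(l)}(b)=\sum_{j=0}^lc_{l,j}\,\E\big[T^{2j}f^{(l+j)}(X_j(b)+W)\big],
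\qquad c_{l,j}=\binom lj\frac{2^j}{(2j-1)!!}.
\]
For $l=2$ and $b>-c$ it suffices that $f'''$ be locally absolutely continuous,
with the terms $j\ge1$ read as zero on $\{T=0\}$.

\textup{(ii)} Let $W$ and $B\ge-c$ be right-skewed, with $B$ independent of
$(T,W)$. For every good $g$, real $\gamma\ge0$, integer $j\ge0$ and
$i\in\{0,1\}$,
\[
\E\big[|T|^\gamma(N+X_j(B))^i\,g(X_j(B)+W)\big]\ge0 .
\]
\end{lemma}

\subsection{Techniques: Rademacher Chaoses}

In the next two theorems, $W$ is any right-skewed variable independent of the
signs.

\begin{theorem}[Moving Two Coordinates]\label{thm:two}
If $f\in\mathcal F_2$, or if $f(y)=|y|^p$ with $p\ge7/2$, then $\E f(Y_x+W)$ is
Schur-concave in $(x_i^2)$. There is a centered right-skewed $W$ for which this
fails for every $p\in[3,7/2)$.
\end{theorem}

\begin{theorem}[Moving Three Coordinates]\label{thm:three}
Let $f\in\mathcal F_3$. Fix $x_4,\dots,x_n$, and fix $e_1$ and $e_2$ of
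$(x_1^2,x_2^2,x_3^2)$. Then $\E f(Y_x+W)$ is a non-decreasing function of
$x_1^2x_2^2x_3^2$.
\end{theorem}

\begin{theorem}[Elementary Positivity]\label{thm:epos}
For every integer $q\ge0$, the moment $\E Y_x^q$ is a polynomial with
non-negative coefficients in $e_k=e_k(x_1^2,\dots,x_n^2)$, $1\le k\le n$.
\end{theorem}

For example, $\E Y_x^2=4e_2$, $\E Y_x^3=48e_3$ and
$\E Y_x^4=16(e_2^2+4e_1e_3+68e_4)$.

\subsection{Numerical Comparison}

Table~\ref{tab} evaluates \eqref{eq:main} with the formula for $\E Y_x^4$. The
gain over \eqref{eq:ST} is at least $\theta^{-p/2}$. It is exponential in $p$,
and it is unbounded as $\kappa\to1$.

\begin{table}[h]
\centering
\setlength{\tabcolsep}{7pt}
\begin{tabular}{ccccc}
\toprule
$\kappa$&minimum ($x^-$)&maximum ($x^+$)&$\theta^2\E E_*^4$&bound of \cite{ST}\\
\midrule
0.20&16.38&21.79&26.68&33.77\\
0.50&1.00&5.53&10.42&33.77\\
0.82&0.13&0.47&1.35&33.77\\
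\bottomrule
\end{tabular}
\caption{Bounds on $\E E(x)^4$ for $m=1$ and $K=10$, rounded to two decimals.}
\label{tab}
\end{table}

\section{Conclusions}\label{sec:con}

The Schur-concavity of the distortion extends to real moments, and the variance
gives optimal bounds on higher moments from both sides. Two thresholds remain
open. The exponent $7/2$ is exact in Theorem~\ref{thm:two}, but for the projection
itself we have not decided the range $3<p<7/2$. We also do not claim that $7$ is
the least real exponent for which \eqref{eq:main} holds.

\begin{thebibliography}{99}
\bibitem{Ach} Achlioptas, D.: Database-friendly random projections:
Johnson--Lindenstrauss with binary coins. J. Comput. Syst. Sci. 66, 671--687 (2003)
\bibitem{BMNO} Bara\'nski, A., Murawski, D., Nayar, P., Oleszkiewicz, K.: On the
optimal $L_p$--$L_4$ Khintchine inequality. arXiv:2503.11869 (2025)
\bibitem{Bon} Bonami, A.: \'Etude des coefficients de Fourier des fonctions de
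$L^p(G)$. Ann. Inst. Fourier 20, 335--402 (1970)
\bibitem{dB} de Boor, C.: Divided differences. Surv. Approx. Theory 1, 46--69 (2005)
\bibitem{CR} Chen, J., Rubin, H.: Bounds for the difference between median and
mean of gamma and Poisson distributions. Statist. Probab. Lett. 4, 281--283 (1986)
\bibitem{DLS} Denuit, M., Lef\`evre, C., Shaked, M.: The $s$-convex orders among
real random variables, with applications. Math. Inequal. Appl. 1, 585--613 (1998)
\bibitem{Eat} Eaton, M.L.: A note on symmetric Bernoulli random variables.
Ann. Math. Statist. 41, 1223--1226 (1970)
\bibitem{Efr} Efron, B.: Student's $t$-test under symmetry conditions.
J. Amer. Statist. Assoc. 64, 1278--1302 (1969)
\bibitem{GQ} Gao, P., Qian, J.: Fourth-moment geometry of Rademacher sums.
arXiv:2608.17802 (2026)
\bibitem{JL} Johnson, W.B., Lindenstrauss, J.: Extensions of Lipschitz mappings
into a Hilbert space. Contemp. Math. 26, 189--206 (1984)
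\bibitem{Kom} Komorowski, R.: On the best possible constants in the Khintchine
inequality for $p\ge3$. Bull. London Math. Soc. 20, 73--75 (1988)
\bibitem{LSM} Lieb, E., Schultz, T., Mattis, D.: Two soluble models of an
antiferromagnetic chain. Ann. Physics 16, 407--466 (1961)
\bibitem{Pin94} Pinelis, I.: Extremal probabilistic problems and Hotelling's $T^2$
test under a symmetry condition. Ann. Statist. 22, 357--368 (1994)
\bibitem{Pin98} Pinelis, I.: Optimal tail comparison based on comparison of
moments. In: High Dimensional Probability, pp. 297--314. Birkh\"auser (1998)
\bibitem{PR} Pragacz, P., Ratajski, J.: Formulas for Lagrangian and orthogonal
degeneracy loci; $\widetilde Q$-polynomial approach. Compositio Math. 107, 11--87 (1997)
\bibitem{ST} Skorski, M., Temperoni, A.: Exact non-oblivious performance of
Rademacher random embeddings. arXiv:2303.11774 (2023)
\end{thebibliography}

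\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:skew}}

For $\psi\in\Psi$ and fixed $r$, the function $b\mapsto\psi(r+b)-\psi(r-b)$ lies
in $\Psi$. Applying this to $B$ and then to $R$ gives
\[
\E\psi(R+B)\ge\E\psi(R-B)\ge\E\psi(-R-B)=-\E\psi(R+B).
\]
Hence $B+R$ is right-skewed.

Now let $H(y;b,r)=w(b,r)\,\E\psi(y+h(b,r)\xi)$. As a function of $y$ it lies in
$\Psi$. Since $\psi'$ is non-negative and convex and $\xi$ is symmetric,
$\partial_yH$ is non-decreasing in $b$ and in $r$. Let $B',R'$ be independent
copies of $B,R$. Then
\begin{multline*}
2\,\E\big[H(B+R;B,R)-H(B+R;B',R)\big]\\
=\E\int_{B'}^B\big[\partial_yH(s+R;B,R)-\partial_yH(s+R;B',R)\big]ds\ \ge0,
\end{multline*}
because the integrand has the sign of $B-B'$. This is the usual proof of
Chebyshev's association inequality. The same step for $R$ gives
$\E H(B+R;B,R)\ge\E H(B+R;B',R')$. The right side is non-negative, as we see by
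conditioning on $(B',R')$. \qed

\subsection{Proof of Lemma~\ref{lem:block}}

(i) Integration by parts gives $\E[\xi_jg(\xi_j)]=\E g'(\xi_{j+1})/(2j+1)$ for
absolutely continuous $g$. Therefore, for $v>0$,
\[
\frac d{dv}\E g(y+\sqrt v\,\xi_j)=\frac{\E g''(y+\sqrt v\,\xi_{j+1})}{2(2j+1)}
\]
whenever $g'$ is locally absolutely continuous. If $g\in C^2$, this extends to
$v=0$ by continuity. Taking $v=4T^2(c+b)$ and conditioning on $(T,W)$, we obtain
\[
\frac d{db}\E_\xi\, g(X_j(b)+W)=\E_\xi\, g'(X_j(b)+W)
+\frac{2T^2}{2j+1}\E_\xi\, g''(X_{j+1}(b)+W).
\]
The formula follows by induction on $l$. Differentiation under the expectation is
valid because $W$ is bounded and $T$ takes finitely many values.

(ii) Write $X=X_j(B)$. Since $|\xi_j|\le1$, we have
$N+X\ge(\sqrt{c+B}-|T|)^2\ge0$. This settles the case $g\ge0$. Let $g\in\Psi$, and
assume $\E|T|^\gamma>0$, as otherwise there is nothing to prove.

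The variable $R$ is right-skewed by Corollary~\ref{cor:skew}, and
$|T|=\sqrt{R+\E T^2}$ increases with $R$. By Lemma~\ref{lem:skew}, $X$ is
right-skewed under the probability measure with density proportional to
$|T|^\gamma$. Under that measure $W$ keeps its law and stays independent of $X$.
Apply Lemma~\ref{lem:skew} again, to the pair $(X,W)$ with weight $(N+X)^i$ and
$h=0$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Take $I=\{1,2\}$ and fix $c>0$. Then $Y_{x_I}=u\sigma$, where $\sigma$ is a
uniform sign and $u=2x_1x_2\in[0,c]$. Moving $x_1^2$ and $x_2^2$ together
increases $u$. The function $F(u)=\E G_f(u\sigma)$ is even and continuous on
$[-c,c]$. By \eqref{eq:block}, it suffices to show $F''(u)\ge0$ for $|u|<c$.

Lemma~\ref{lem:block}(i) gives $F''(u)=\E L(y,h,t)$, where
\begin{gather*}
y=u\sigma+R+W,\qquad h=2|T|\sqrt{c+u\sigma},\qquad t=T^2,\\
L(y,h,t)=\E_\xi\big[f''(y+h\xi_0)+4tf'''(y+h\xi_1)+\tfrac43t^2f^{(4)}(y+h\xi_2)\big].
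\end{gather*}
For $f\in\mathcal F_2$, each term has non-negative mean by
Lemma~\ref{lem:block}(ii) with $B=u\sigma$. This covers $|y|^p$ for $p\ge5$.

For $7/2\le p<5$, normalize $f$ so that $f''(y)=|y|^{p-2}$. We will find
constants $c_1,c_2\ge0$, with the second term absent for $p\le4$, such that
\begin{equation}\label{eq:minor}
L(y,h,t)\ge c_1t^{p-3}y+c_2t^{p-4}\,\E_\xi\big[(y+h\xi_1)|y+h\xi_1|\big].
\end{equation}
Both terms on the right have non-negative mean, by Lemma~\ref{lem:block}(ii) with
$g(s)=s$ and $g(s)=s|s|$. Inequality \eqref{eq:minor} is trivial when $t=0$. By
homogeneity we may assume $t=1$ and $h>0$.

\paragraph{Case $7/2\le p\le4$.}
Put $\alpha=p-3$ and $Q=f''+4f'''+\frac43f^{(4)}$. For $z>0$ let
\begin{align*}
P_\alpha(z)&=\frac{Q(z)}{4(\alpha+1)z}
=\frac{z^\alpha}{4(\alpha+1)}+z^{\alpha-1}+\frac\alpha3z^{\alpha-2},\\
M_\alpha(z)&=-\frac{Q(-z)}{4(\alpha+1)z}
=z^{\alpha-1}\Big(1-\frac z{4(\alpha+1)}-\frac\alpha{3z}\Big).
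\end{align*}
We claim that, for $\frac12\le\alpha\le1$,
\begin{equation}\label{eq:sep}
M_\alpha\le C\le P_\alpha,\qquad C=\tfrac23(2/\sqrt3)^{3/2}=0.827\ldots
\end{equation}
The function $P_{1/2}(z)=(z^2+6z+1)/(6z^{3/2})$ is minimal at $z_+=2\sqrt3+3$. The
function $M_{1/2}(z)=(6z-z^2-1)/(6z^{3/2})$ is maximal at $z_-=2\sqrt3-3$. The
extreme values are $\frac23(3z_\pm\pm1)z_\pm^{-3/2}$. Both equal $C$, since
\[
z_\pm=\tfrac{\sqrt3}2(\sqrt3\pm1)^2,\qquad3z_\pm\pm1=(\sqrt3\pm1)^3 .
\]
The remaining $\alpha$ are handled as follows.
\begin{itemize}
\item For $z\le1$ we have $P_\alpha(z)\ge1$. For $1\le z\le2$ we have
$P_\alpha(z)\ge\frac18+2^{-1/2}>C$.
\item For $z\ge2$, each term of $P_\alpha(z)$ increases with $\alpha\ge\frac12$,
as $\ln2>\frac23$.
\item For $z\le1$, both factors of $M_\alpha(z)$ are non-increasing in $\alpha$.
So $M_\alpha(z)\le\max(0,M_{1/2}(z))$.
\item For $z\ge1$, the AM--GM inequality gives
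$M_\alpha(z)\le1-\sqrt{\alpha/(3\alpha+3)}\le\frac23$.
\end{itemize}
This proves \eqref{eq:sep}. Equivalently, $Q(z)\ge c_1z$ for all $z\ne0$, with
$c_1=4(\alpha+1)C$.

Suppose $y\le0$. Then $f''(y+s)+f''(y-s)$ and $f'''(y+s)+f'''(y-s)$ are
non-decreasing in $s\ge0$. For the first, use the convexity of $f''$. For the
second, use $|y+s|\le|y-s|$ and the fact that $f^{(4)}(z)$ is non-increasing in
$|z|$. Both $|\xi_0|$ and $|\xi_1|$ stochastically dominate $|\xi_2|$, so
\[
L(y,h,1)\ge\E Q(y+h\xi_2)\ge c_1y .
\]

Suppose $y>0$, and put $z=\sqrt{y^2+h^2}$. We have
$y^2+\alpha h^2\ge y^{2-2\alpha}z^{2\alpha}$ by AM--GM, so \eqref{eq:Bon} gives
\[
\E f''(y+h\xi_0)\ge y^{1-\alpha^2}z^{\alpha+\alpha^2}\ge\tfrac yzf''(z).
\]
Oddness of $f'''$, the substitution $s^2=z^2+2yh\xi_1$ and Jensen's inequality
give
\[
\E f'''(y+h\xi_1)=\frac{\alpha+1}{2h}\int_{|y-h|}^{y+h}\!\!s^\alpha ds
=(\alpha+1)y\,\E(z^2+2yh\xi_1)^{\frac{\alpha-1}2}\ge\tfrac yzf'''(z).
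\]
Since $\E(y+h\xi_2)^2\le z^2$, Jensen's inequality also gives
$\E f^{(4)}(y+h\xi_2)\ge f^{(4)}(z)\ge\frac yzf^{(4)}(z)$. Adding the three bounds
yields $L(y,h,1)\ge\frac yzQ(z)\ge c_1y$.

\paragraph{Case $4<p<5$.}
Put $\beta=p-4$ and $D(z)=(1-\beta)z^{-\beta}+\beta z^{1-\beta}-1$ for $z>0$. By
AM--GM, $D\ge0$. For $z\le1$,
\[
zD(z)\le(1-\beta)(z^{1-\beta}-z)\le A:=\beta(1-\beta)^{1/\beta}.
\]
The symmetry $(z,\beta)\to(1/z,1-\beta)$ gives
$D(z)/z\le A':=(1-\beta)\beta^{1/(1-\beta)}$ for $z\ge1$. Thus $D(z)\le A/z+A'z$
everywhere. From $\ln(1-s)\le-s-s^2/2$ we get
$AA'\le\frac14e^{-5/2}<\frac1{48}$.

Let $\lambda=4(\beta+2)A'$ and define the odd function
$\eta(s)=4f'''(s)D(|s|/\lambda)$. Since $f'''(s)=(\beta+2)s|s|^\beta$, there are
constants $c_1,c_2>0$ with
\[
4f'''(s)=c_1s+c_2s|s|-\eta(s).
\]
For $s>0$,
\[
0\le\eta(s)\le s^{\beta+2}+16(\beta+2)^2AA's^\beta\le f''(s)+\tfrac23f^{(4)}(s).
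\]
Inequality \eqref{eq:minor} now amounts to
\begin{equation}\label{eq:eta}
\E\eta(y+h\xi_1)\le\E f''(y+h\xi_0)+\tfrac43\E f^{(4)}(y+h\xi_2).
\end{equation}
The left side is odd in $y$, and equals $\frac1{2h}\int_{|y-h|}^{y+h}\eta\ge0$ for
$y\ge0$. So only $y>0$ needs proof. By convexity,
\[
\frac1{2h}\int_{|y-h|}^{y+h}f''\le\E f''(y+h\xi_1)\le\E f''(y+h\xi_0).
\]
By concavity of $s^\beta$, and since $\Prob[\xi_2\ge0]=\frac12$,
\[
\frac1{2h}\int_{|y-h|}^{y+h}s^\beta ds\le\frac{\min(y,h)}h\max(y,h)^\beta
\le y^\beta\le2\,\E|y+h\xi_2|^\beta .
\]
These two bounds prove \eqref{eq:eta}.

\paragraph{Optimality of $7/2$.}
We first record a criterion for failure. Fix $x$, let $T=\sum_ix_ir_i$, and suppose
that $V=Y_x+W$ takes finitely many values, all non-zero. Append two coordinates
with $c=2\delta^2$, and let them form the set $I$. For small $\delta$, all
arguments of $f$ stay in a region where $f$ is smooth. As $\delta\to0$, uniformly
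in $|u|\le c$,
\begin{equation}\label{eq:Delta}
F''(u)\to\Delta:=\E\big[f''(V)+4T^2f'''(V)+\tfrac43T^4f^{(4)}(V)\big].
\end{equation}
If $\Delta<0$, then $(x,\delta,\delta)$ has a strictly smaller moment than
$(x,\sqrt2\delta,0)$ for small $\delta$, so Schur-concavity fails.

Take $x=(1)$, and let $W$ be the centered variable with values $z_+$ and $-z_-$. It
is right-skewed, because $z_+>z_-$ and $\psi(s)/s$ is non-decreasing on
$(0,\infty)$ for $\psi\in\Psi$. Here $\Delta=\E Q(W)$ is a positive multiple of
$P_\alpha(z_+)-M_\alpha(z_-)$. On $0\le\alpha\le\frac12$ the first term strictly
increases, as $z_+>e$, and the second strictly decreases, as $z_-<1$. They agree at
$\alpha=\frac12$. Hence $\Delta<0$ for $3\le p<7/2$. \qed

\subsection{Proof of Theorem~\ref{thm:three}}

By mollification we may assume that $f$ is smooth. Take $I=\{1,2,3\}$ and write
$G=G_f$. Here $e_1=c$, $e_2$ and $e_3$ refer to $(x_1^2,x_2^2,x_3^2)$. These
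squares are the roots of $z^3-e_1z^2+e_2z-e_3$. The feasible values of $e_3$ form
an interval, and in its interior the roots are distinct and positive. By
continuity it suffices to differentiate there.

The chaos $Y_{x_I}$ then takes four distinct, equally likely values
$y_0,\dots,y_3$. Since
$Y_{x_I}^2=4e_2+8x_1x_2x_3\,r_1r_2r_3\sum_{i\in I}x_ir_i$, they are the roots of
\[
\pi(y)=(y^2-4e_2)^2-64e_3(c+y).
\]
Thus $\partial y_i/\partial e_3=64(c+y_i)/\pi'(y_i)$. By \eqref{eq:HG},
\begin{equation}\label{eq:e3}
\begin{split}
\frac\partial{\partial e_3}\E G(Y_{x_I})
&=16\,[y_0,\dots,y_3]\big((c+y)G'(y)\big)\\
&=\tfrac83\,\E\big[(c+B)G^{(4)}(B)+3G'''(B)\big],
\end{split}
\end{equation}
where $B=\sum_i\omega_iy_i\ge-c$.

\paragraph{The variable $B$ is right-skewed.}
We have $B=2x_2x_3\zeta_1+2x_1x_3\zeta_2+2x_1x_2\zeta_3$, where $\zeta$ is uniform
on the tetrahedron spanned by the four vectors $v\in\{\pm1\}^3$ with
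$v_1v_2v_3=1$. This tetrahedron is defined by the four inequalities
$\langle\zeta,v\rangle\ge-1$. Condition on $(|\zeta_i|)_i$.

If $\sum_i|\zeta_i|\le1$, all eight sign patterns are equally likely, so $B$ is
conditionally symmetric. Otherwise the four patterns with product $1$ are equally
likely and the others are excluded. Then $B$ has the conditional law of
$a_1\sigma+|a_2+a_3\sigma|\,\xi_0$, with constants $a_i>0$ and a uniform sign
$\sigma$. This is right-skewed by Lemma~\ref{lem:skew}.

\paragraph{The sign of \eqref{eq:e3}.}
Differentiate the first identity in \eqref{eq:block} twice in $s$. With
$X_j=X_j(b)$, this gives
\[
4(c+b)G''(b)+2G'(b)=\E\big[4(N+X_0)f''(X_0+W)+2f'(X_0+W)\big].
\]
Now differentiate twice in $b$, using Lemma~\ref{lem:block}(i) conditionally on
$W$:
\begin{multline*}
4(c+b)G^{(4)}(b)+10G'''(b)\\
=\sum_{j=0}^2c_{2,j}\,\E\,T^{2j}\big[4(N+X_j)f^{(j+4)}(X_j+W)
+(4j+10)f^{(j+3)}(X_j+W)\big].
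\end{multline*}
Only the good functions $f''',\dots,f^{(6)}$ appear. So at $b=B$ the mean is
non-negative, by Lemma~\ref{lem:block}(ii). The same lemma with $l=3$ gives
$\E G'''(B)\ge0$. Adding $2\,\E G'''(B)$ shows that \eqref{eq:e3} is non-negative.
\qed

\subsection{Proof of Theorem~\ref{thm:epos}}

We construct a matrix with entries in $\mathbb N[e_1,\dots,e_n]$ whose eigenvalues
are the sums $\sum_i\pm x_i$. It is modelled on the Pieri rule for the
$\widetilde Q$-polynomials of Pragacz and Ratajski~\cite{PR}. We compute its
spectrum directly, by the free-fermion method~\cite{LSM}. By continuity we may
assume that the $x_i$ are distinct and positive.

Give the exterior algebra of $\mathbb R^n$ its basis of wedge products with
increasing indices. Let $a_k$ be left multiplication by the $k$-th basis vector,
and let $d_k$ be its transpose. Put
\[
\gamma_k=a_k+e_kd_k,\qquad M=\gamma_1+2\sum_{k=2}^n\gamma_kd_{k-1}.
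\]
The matrices $a_1$, $d_1$, $a_kd_{k-1}$ and $d_kd_{k-1}$ have entries $0$ and $1$,
since in the last two the reordering signs cancel. Their diagonals vanish. Also
$\gamma_1^2=e_1$. Hence $M$ has trace zero, and $M^2-e_1$ has entries in
$\mathbb N[e_1,\dots,e_n]$.

Let $J=(-1)^{\deg}$. Put $g_k=\gamma_kJ$ and $h_k=Jd_k$ for $1\le k\le n$, and put
$h_0=J/2$. Then $M=2\sum_{k=1}^ng_kh_{k-1}$. Write $\{u,v\}=uv+vu$. The only
non-zero anticommutators among these $2n+1$ operators are
\[
\{g_k,g_k\}=-2e_k,\qquad\{g_k,h_k\}=1,\qquad\{h_0,h_0\}=\tfrac12 .
\]
So $\{\cdot,\cdot\}$ is a non-degenerate symmetric form on their span. From
$[gh,v]=g\{h,v\}-\{g,v\}h$ we see that $A=\frac12[M,\cdot]$ acts on this span by
\[
Ah_k=-h_{k-1},\qquad Ah_0=\tfrac12g_1,\qquad Ag_k=g_{k+1}+2e_kh_{k-1}
\qquad(1\le k\le n),
\]
where $g_{n+1}=0$. The cycles in the weighted graph of $A$ are
\[
h_{k-1}\to\dots\to h_0\to g_1\to\dots\to g_k\to h_{k-1},
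\]
of length $2k$ and weight $(-1)^{k-1}e_k$. They all pass through $h_0$. The cycle
expansion of the determinant therefore gives
\[
\det(z-A)=z^{2n+1}+\sum_{k=1}^n(-1)^ke_kz^{2n+1-2k}=z\prod_i(z^2-x_i^2).
\]
Choose eigenvectors $w_i^\pm$, so that $[M,w_i^\pm]=\pm2x_iw_i^\pm$. The map $A$ is
skew for the form. Hence two eigenvectors anticommute unless their eigenvalues are
opposite, and we can normalize $\{w_i^+,w_i^-\}=1$.

These are the canonical anticommutation relations on a space of dimension $2^n$.
The common kernel of the $w_i^-$ is thus a line $\mathbb R\Omega$, and the vectors
$\prod_{i\in S}w_i^+\,\Omega$, for $S\subseteq\{1,\dots,n\}$, form a basis. The
matrix $M$ preserves that line, say $M\Omega=\mu\Omega$. Its eigenvalues are then
$\mu+2\sum_{i\in S}x_i$, and the zero trace forces $\mu=-\sum_ix_i$. Consequently
$\E Y_x^q=2^{-n}\operatorname{tr}\big((M^2-e_1)^q\big)$, which has the required
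form. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

To compare two inputs of equal norm, replace one by the other in a single row at a
time. The sum $W$ of the chaoses in the other rows is right-skewed, by
Lemma~\ref{lem:skew} and Corollary~\ref{cor:skew}. So the monotonicity statements
of Theorems~\ref{thm:two} and~\ref{thm:three} hold for $\E f(E(x))$.

\paragraph{Part (a).}
Only the failure at $p=3$ remains. Let $V=m(\|\Phi x\|^2-\|x\|^2)$ and
$T=\sum_ix_ir_{1,i}$. Suppose $V$ never vanishes. The limit \eqref{eq:Delta} then
holds for each of the $m$ row replacements, since the other rows change uniformly
by $O(\delta)$. So we need such an $x$ with
\[
\Delta=\E\big[|V|+4T^2\sgn V\big]<0 .
\]
Adopt the convention $\sgn0=1$. Then $\Delta$ is defined for all $x$ and is upper
semicontinuous.

Take $x=(1,b,\dots,b)$ with an even number $L\ge m$ of entries $b$. Then
\[
V=2b\sum_{k=1}^mU_k+b^2\Big(\sum_{k=1}^mU_k^2-mL\Big),
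\]
where the $U_k$ are independent sums of $L$ signs. Condition on $\sum_kU_k=0$. By
the de Moivre--Laplace local limit theorem, $\sum_kU_k^2/L$ converges in law to
$\chi^2_{m-1}$ as $L\to\infty$, where $\chi_0^2=0$. The median of this limit is at
most $m-1$~\cite{CR}. We can thus fix $L$ so that $\sum_kU_k^2<mL$ has conditional
probability above $\frac12$.

On the event $\sum_kU_k\ne0$ and for small $b>0$, the sign of $V$ is that of the
symmetric variable $\sum_kU_k$. As $b\to0$ we have $|V|\to0$ and $T^2\to1$, so
$\Delta<0$ for small $b$.

Finally, $n>m$ implies that $\Phi^\top\Phi$ is never the identity. Each outcome of
$V$ is therefore a non-zero quadratic form in $x$. A small generic perturbation of
$x$ makes all outcomes non-zero and keeps $\Delta<0$.

\paragraph{Part (b).}
Expand the $q$-th power of the sum over rows and apply Theorem~\ref{thm:epos}.

\paragraph{Part (c), first two inequalities.}
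As in~\cite{BMNO}, we reduce to triples. Consider $\E f(E(x))$ as a function of
$a=(x_i^2)$ on the compact set
\[
\Big\{a\in[0,1]^K:\ \sum_ia_i=1,\ \sum_ia_i^2=\kappa\Big\}.
\]
Take a triple $a_i\ge a_j\ge a_k$ and fix its $e_1$ and $e_2$. Changing its $e_3$
shifts the graph of the cubic with these roots vertically. So $e_3$ can be
increased if $a_j>a_k$, and it can be decreased if $a_i>a_j$ and $a_k>0$. The sum
of cubes $e_1^3-3e_1e_2+3e_3$ moves strictly in the same direction.

Among the maximizers choose one with the largest $\sum_ia_i^3$. By
Theorem~\ref{thm:three}, the two smaller entries of each triple coincide. All
entries other than a largest one are thus equal, and the constraints give $x^+$.

Among the minimizers choose one with the smallest $\sum_ia_i^3$. The two larger
entries of each positive triple coincide. All positive entries other than a
smallest one are thus equal, and the constraints give $x^-$.

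\paragraph{Part (c), last inequality.}
For $K=2$ it is an equality, so let $K\ge3$. The vector $x^+$ is proportional to
$(a,1,\dots,1)\in\mathbb R^K$ for some $a\ge1$. Let $V$ be the sum of the $m$ row
chaoses of this vector, and put
\[
\mu(a)=\E f(V),\qquad\nu(a)=\Var V=4m\Big[(K-1)a^2+\tbinom{K-1}2\Big].
\]
Since $\theta=\Var E(x^+)/\Var E_*$, it suffices to show that $\mu/\nu^{p/2}$ is
non-increasing for $a>1$. Gao and Qian~\cite{GQ} prove an analogous monotonicity
for linear sums, also starting from homogeneity and exchangeability.

Let $r_1,r_2,r_3$ be the first signs of the first row. Define
\[
\Gamma_1=\E[r_1r_2f'(V)]/a,\qquad\Gamma_2=\E[r_2r_3f'(V)].
\]
Exchangeability and the identity $yf'(y)=pf(y)$ give
\[
\mu'=\tfrac14\nu'\,\Gamma_1,\qquad
p\mu=2m\Big[(K-1)a^2\Gamma_1+\tbinom{K-1}2\Gamma_2\Big].
\]
If $\Gamma_2\ge\Gamma_1$, then $p\mu\ge\frac12\nu\Gamma_1$. Hence
$\mu'\le\frac p2\mu\nu'/\nu$, which is the required monotonicity.

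To prove $\Gamma_2\ge\Gamma_1$, take $I=\{1,2,3\}$ and $G=G_{f'}$, with $W$ the sum
over the other rows. Here $Y_{x_I}=2r_2r_3+2ar_1(r_2+r_3)$, so
\begin{align*}
\Gamma_2-\Gamma_1&=\frac{a-1}{4a}G(2+4a)+\frac{a+1}{4a}G(2-4a)-\frac12G(-2)\\
&=8(a^2-1)\,[-2,\,2-4a,\,2+4a]G=4(a^2-1)\,\E G''(B).
\end{align*}
In the last step we used \eqref{eq:HG}. It gives $B=U+a(2+U)\xi_1$ in law, where
$U$ has density proportional to $2+u$ on $[-2,2]$. This $B$ is right-skewed: apply
Lemma~\ref{lem:skew} to a uniform variable on $[-2,2]$, with weight $2+u$ and
amplitude $a(2+u)$. The derivative $G''$ involves only the good functions $f'''$,
$f^{(4)}$ and $f^{(5)}$. Lemma~\ref{lem:block} therefore gives $\E G''(B)\ge0$.
\qed

\subsection{Proof of Corollary~\ref{cor:tail}}

Let $K\to\infty$ with $\kappa$ fixed. By the central limit theorem,
$E_*\to\chi_m^2/m-1$ and $E(x^+)\to E_\kappa$ in law. Normalized Rademacher sums
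are uniformly sub-gaussian, so expectations of continuous functions of polynomial
growth converge as well. The moment bound now follows from \eqref{eq:main}, and flat
vectors show that it is optimal. The vectors $x^+$ give the lower bound on the
supremum.

Mollifications of $(y-t)_+^5$ lie in $\mathcal F_3$, and the extremality of $x^+$
used only membership in $\mathcal F_3$. Together with Corollary~\ref{cor:skew},
this gives
\[
\E(\pm E(x)-t)_+^5\le\E(E_\kappa-t)_+^5\qquad\text{for all }t\in\mathbb R .
\]
The variable $E_\kappa$ is an increasing affine image of a non-central chi-square
variable, with some non-centrality $\rho>0$. By the product formula for Bessel
functions, the latter has density proportional to
$v^{m/2-1}e^{-v/2}\prod_k(1+\rho v/j_k^2)$ on $v>0$, where the $j_k$ are the
positive zeros of $J_{m/2-1}$. For $m\ge2$ this density is log-concave, and hence
so is the tail $H(s)=\Prob[E_\kappa\ge s]$.

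Put $\lambda=-H'(\epsilon)/H(\epsilon)>0$. Then
$H(s)\le H(\epsilon)e^{-\lambda(s-\epsilon)}$ for all $s$. With
$t=\epsilon-5/\lambda$, Markov's inequality yields
\[
\Prob[\pm E(x)\ge\epsilon]\le\Big(\frac\lambda5\Big)^5\int_t^\infty5(s-t)^4H(s)\,ds
\le\frac{5!\,e^5}{5^5}H(\epsilon)<5.7\,H(\epsilon).
\]
Summing over the two signs gives the upper bound. \qed

\end{document}
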